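# Reducing the Budget Surplus of Efficient Public Decisions with Message-Dependent Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of agents can make efficient public decisions with truthful reporting by using a Groves mechanism. However, the payments do not balance, and the surplus is lost to the group. For the public project problem, it was conjectured that the best worst-case fraction $\alpha_n$ of welfare retained by $n$ agents tends to one, and that an upper bound of Naroditskiy et al. is tight. In this paper, we prove the first conjecture for unrestricted valuations and refute the second, by showing that

$$\frac{\pi/12-o(1)}{\ln n}\le 1-\alpha_n\le\frac{2+o(1)}{\ln n}.$$

We treat the free term of a Groves payment as a message-dependent baseline, in the sense used for variance reduction in multi-agent reinforcement learning. The same approach shows that, for any fixed number of alternatives and valuations in $[0,1]$, the least possible worst-case surplus is $\Theta(n/\ln n)$.

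## 1 Introduction

Many multi-agent systems must take one decision that affects every member, such as whether to build a shared facility. Each agent knows only its own valuation and reports it in a message. Groves mechanisms [1, 2] make truthful messages optimal and choose the decision of greatest total value. Their payments cannot in general sum to zero [3, 4]. If no outside subsidy is available, the mechanism must collect a surplus and discard it.

The standard test case is the *public project problem*, in which $n$ agents decide whether to build a project of unit cost. Let $\alpha_n$ be the largest fraction of the optimal welfare that a Groves mechanism without deficit can guarantee to the agents. Naroditskiy et al. [5] derived an upper bound on $\alpha_n$ and conjectured that it is tight. This has been confirmed for up to five agents [5, 6]. The weaker conjecture that $\alpha_n\to1$ was proved by Guo [7] under the assumption that valuations are rationals with bounded denominators. To our knowledge, both conjectures have remained open for unrestricted valuations.

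In this work, we prove that $1-\alpha_n=\Theta(1/\ln n)$. Hence the ratio does tend to one. It does so much more slowly than the conjectured bound, which is $1-O(n^{-1/2})$.

Our technique starts from the analysis of communicating critics by Zhu, Dastani and Wang [8]. They regard a value computed from other agents' messages as a noisy version of a centralized value. A surrogate removes the bias due to the noise, at a cost in variance. They also choose a baseline, depending on the other agents' messages, that minimizes variance without altering the expected policy gradient.

A Groves payment has the same freedom: any function of the other agents' messages can be subtracted without altering incentives. The noise is now the agent's own missing message. Its distribution across agents is the empirical distribution of all messages, which every agent knows almost exactly. We invert this noise one frequency at a time, using a surrogate whose variance is kept under control. For the converse, we use the residual of a minimum-variance baseline as a certificate against all mechanisms.

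## 2 Related Works

**Redistribution in Groves Mechanisms.** Bailey [9] and Cavallo [10] return surplus through rebates computed without the recipient's report. For auctions of identical items, worst-case optimal rebates were found by Guo and Conitzer [11] and by Moulin [12].

For the public project problem, Naroditskiy et al. [5] solved the case $n=3$. Their upper bound comes from profiles in which every valuation is either zero or one common positive number. Guo [13] obtained the asymptotic ratio $0.102$. The best guarantee known to us for unrestricted valuations tends to $1/2$ [7]. The most recent work we know of [6] uses neural networks to find optimal mechanisms for $n\le5$ and improved ones for $n\le20$. Nath and Sandholm [14] study the alternative of keeping the budget balanced and giving up exact efficiency. We keep exact efficiency throughout.

**Baselines and Deconvolution.** The message-dependent baseline that motivates this paper is from [8], whose surrogate follows Wang et al. [15]. Our other ingredients are classical:

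- Correcting bias with leave-one-out values is the jackknife. Our certificate is the top term of the Hoeffding decomposition [16], and it generalizes the alternating sums of [4, 5].
- Our regularized inverse is a Wiener filter, as in ridge deconvolution [17].
- Very smooth noise is known to force logarithmic rates in statistical deconvolution [18]. Our hard distribution is the Kaiser window [19].
- We use the Poisson inequality and the minimum modulus theorem for analytic functions [20]. The ordering of frequencies in Appendix C is the usual paraproduct device.

Our contribution is the reduction of worst-case redistribution to deconvolution by the empirical distribution, together with matching bounds for that problem.

## 3 Preliminaries

### 3.1 Groves Mechanisms

There are $n\ge2$ agents with quasi-linear utilities and a finite set of alternatives. Agent $j$ sends a message $\theta_j$ describing its valuation, and $\theta_{-j}$ denotes the other messages. Let $F(\theta)$ be the largest total value of an alternative.

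A Groves mechanism selects an alternative of value $F(\theta)$. It charges agent $j$ the amount $h_j(\theta_{-j})$ minus the other agents' value for that alternative, where the functions $h_j$ are arbitrary. On convex domains such as ours, these are exactly the efficient mechanisms in which truthfulness is a dominant strategy [21].

Agent $j$ has utility $F(\theta)-h_j(\theta_{-j})$, so we call $h_j$ its *baseline*. The total payment, or *surplus*, is

$$R(\theta)=\sum_{j=1}^n h_j(\theta_{-j})-(n-1)F(\theta). \tag{1}$$

The agents retain $F-R$ in total. The mechanism has *no deficit* if $R\ge0$ everywhere. As in [5, 6, 7], no participation constraint is imposed. We write $s=\sum_j\theta_j$ and $s_{-j}=s-\theta_j$.

### 3.2 Surplus under Different Settings

**The public project setting.** Agent $j$ obtains $\theta_j\in[0,1]$ if the project is built. Otherwise it keeps its cost share $1/n$. Thus $F=\max\{s,1\}$, and

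$$\alpha_n=\sup\{\alpha:\ \text{some baselines give }0\le R\le(1-\alpha)F\text{ on }[0,1]^n\}.$$

**The general setting.** There are $m\ge2$ alternatives, and $\theta_j\in[0,1]^m$ lists agent $j$'s values for them. Thus $F=\max_a s_a$, and

$$B_{n,m}=\inf\{B:\ \text{some baselines give }0\le R\le B\text{ everywhere}\}.$$

In this setting, the pivotal mechanism [1] has worst-case surplus of order $n$.

## 4 Methods

Put $h_j=\frac{n-1}{n}b_j$. Then (1) becomes

$$R=(n-1)\Big(\frac1n\sum_j b_j(\theta_{-j})-F(\theta)\Big).$$

Each agent therefore estimates the centralized value $F$ from the other agents' messages, and only the average of the estimates matters. Individual estimates may be poor, provided that their errors cancel on every profile. We first show how much error must remain, and then construct baselines that attain this order.

### 4.1 Surplus Analysis

Suppose that the distribution of messages has almost no Fourier mass at high frequencies. Removing one message then erases the fine structure of the sum $s$. But $F$ has a corner where the efficient decision changes, and reproducing a corner requires high frequencies. This leads to the following theorem.

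**Theorem 1.** *As $n\to\infty$, and for every $m\ge2$,*

$$1-\alpha_n\ge\frac{\pi/12-o(1)}{\ln n},\qquad B_{n,m}\ge\Big(\frac{\pi}{12}-o(1)\Big)\frac{n}{\ln n}.$$

**Proof Sketch** (full proof in Appendix A). After rescaling, we draw messages independently from a law on $[-1,1]$ whose Fourier transform is polynomially small beyond frequency about $\frac34\ln n$. We take a function $Q$ of their sum that is concentrated near the corner and has only higher frequencies. Subtracting the minimum-variance sum of baselines from $Q$ changes it very little. The residual is exactly orthogonal to every baseline, yet it remains correlated with $F$. By (1), it is correlated with the surplus of every mechanism.

### 4.2 The Baseline Technique

**The public project setting.** Define

$$\varphi(\xi)=\frac1n\sum_{j}e^{-i\xi\theta_j},\qquad \varphi_{-j}(\xi)=\frac1{n-1}\sum_{l\ne j}e^{-i\xi\theta_l}.$$

The average of $e^{i\xi s_{-j}}$ over the agents is $\varphi(\xi)e^{i\xi s}$. So the missing message attenuates frequency $\xi$ by the factor $\varphi(\xi)$. This factor plays the role of $1-2e$ in the surrogate of [8, 15], where $e$ is a flip probability.

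We cannot simply divide by $\varphi$, because it may vanish and agent $j$ knows only $\varphi_{-j}$. We use instead the gain

$$G_\lambda(w)=\frac{(1+\lambda)\,\overline w}{|w|^2+\lambda}.$$

This is a minimum mean-square choice. If $Z$ is the average of $N\ge2$ independent unit complex numbers with mean $w$, then $\mathbb E|1-gZ|^2$ is minimized at $g=\mathbb E\overline Z/\mathbb E|Z|^2=G_{1/(N-1)}(w)$.

We take $\lambda=(\ln n)^2/n$ and define the message-dependent estimate

$$b(\theta_{-j})=\frac12\Big(1+\frac{n\,s_{-j}}{n-1}\Big)+\frac1{2\pi}\int_{\mathbb R}\frac{1-\operatorname{Re}\big[e^{i\xi(s_{-j}-1)}G_\lambda(\varphi_{-j}(\xi))\big]}{\xi^2}\,d\xi. \tag{2}$$

**Theorem 2.** *There is a sequence $\varepsilon_n=(1+o(1))/\ln n$ such that, for all large $n$, the baselines*

$$h_j(\theta_{-j})=\frac{n-1}{n}\,b(\theta_{-j})+\frac{\varepsilon_n}{n}\,s_{-j}$$

*satisfy $0\le R\le2\varepsilon_nF$ on all of $[0,\infty)^n$. In particular, $1-\alpha_n\le(2+o(1))/\ln n$.*

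**Proof Sketch** (full proof in Appendix B). On average over the agents, the gain restores each frequency unless $|\varphi(\xi)|$ is below about $n^{-1/2}$. Valuations are nonnegative, so $\varphi$ extends to a bounded analytic function in a half-plane. This gives $\int\ln(1/|\varphi|)\,\xi^{-2}d\xi\le\pi s/n$. The lost frequencies therefore have total weight $O(s/(n\ln n))$ on every profile.

The mechanism is deterministic and anonymous, and it uses no prior. Theorems 1 and 2 give the following.

**Corollary 1.** *For the public project problem, $1-\alpha_n=\Theta(1/\ln n)$. In particular, $\alpha_n\to1$.*

**The general setting.** With three or more alternatives, several corners of $F$ meet, and the one-dimensional formula (2) no longer applies. A more careful choice of the frequencies to restore gives the same rate.

**Theorem 3.** *For every fixed $m\ge2$, $B_{n,m}=\Theta(n/\ln n)$.*

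**Proof Sketch** (full proof in Appendix C). We smooth $F$ at a scale of order $1/\ln n$ and express the result through the gradient of $F$, whose components are products of step functions. Each frequency is built up one coordinate at a time, largest first. It is discarded as soon as $|\varphi|$ becomes too small. An analytic function is rarely very small near a point where it is not small, so the discarded part is $O(1/\ln n)$. The remaining frequencies are restored by division.

## 5 Evaluation

Our claims concern all profiles, so we compare with earlier work analytically and report no experiments. The next statement covers every upper bound of the kind derived in [5].

**Proposition 1.** *For every $v\in(0,1]$, the public project problem restricted to $\{0,v\}^n$ has a Groves mechanism without deficit whose ratio is $1-O(n^{-1/2})$, uniformly in $v$.*

The proof is in Appendix D. Any upper bound on $\alpha_n$ obtained from such a set of profiles is thus $1-O(n^{-1/2})$. By Theorem 1, it is strictly larger than $\alpha_n$ for all large $n$. This refutes the tightness conjecture.

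| Asymptotic bound on $1-\alpha_n$ | Earlier work | This paper |
|---|---|---|
| Upper bound, unrestricted valuations | $1/2+o(1)$ [7] | $(2+o(1))/\ln n$ |
| Lower bound | of order at most $n^{-1/2}$ [5] | $(\pi/12-o(1))/\ln n$ |

## 6 Conclusions

We have treated redistribution as the design of message-dependent baselines. This determines the order of the unavoidable loss in the public project problem, and in public decisions with any fixed number of alternatives. The results are asymptotic and do not improve the known mechanisms for small $n$. We have not determined the leading constant between $\pi/12$ and $2$, the dependence on $m$, or the first $n$ at which the conjectured bound fails.

# Appendix

The proofs use the following conventions.

- $\ell=\ln n$, and $n$ is sufficiently large.
- $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.
- $C$ denotes a constant that may change from line to line.

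We also use the identity

$$|y|=\frac1\pi\int_{\mathbb R}\frac{1-\cos\xi y}{\xi^2}\,d\xi. \tag{3}$$

## A Proofs of the Lower Bounds

**Lemma 1.** *For every $0<\kappa<\pi/16$ there is a bounded, even, real function $\psi$ such that $\|\psi\|_1\le1$, $\int|y\psi(y)|\,dy<\infty$, $\hat\psi=0$ on $(-1,1)$, and $\int|y|\psi(y)\,dy\le-\kappa$.*

*Proof of Lemma 1.* Let $\beta\ge0$ be smooth and even, with support in $[-\frac12,\frac12]$ and $\int\beta^2=1$. Define $K$ by $\hat K=\beta*\beta$. Then $K$ is a nonnegative Schwartz function of integral one. Its transform is nonnegative, even and supported in $[-1,1]$.

For $0<r<1$, put
$$q(y)=\sum_{d\text{ odd}}r^{|d|}e^{2idy},\qquad\psi=Kq.$$
The function $q$ is half the difference of two Poisson kernels. Hence $|q(y)|\le\sum_{d\text{ even}}r^{|d|}e^{2idy}$, which gives $\|\psi\|_1\le\hat K(0)=1$.

The transform $\hat\psi(\xi)=\sum_{d\text{ odd}}r^{|d|}\hat K(\xi-2d)$ vanishes on $(-1,1)$. By (3) and the convexity of $\xi^{-2}$ on each half-line,
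$$-\int|y|\psi(y)\,dy=\frac1\pi\int\frac{\hat\psi(\xi)}{\xi^2}\,d\xi\ge\frac{(\int\beta)^2}{\pi}\sum_{d\text{ odd}}\frac{r^{|d|}}{4d^2}.$$
Both $r$ and $\int\beta$ can be taken arbitrarily close to one. Since $\sum_{d\text{ odd}}d^{-2}=\pi^2/4$, the right side then approaches $\pi/16$. ∎

Let $k=\frac34\ell+3\ln\ell$, and let $I_0$ be the modified Bessel function. The Kaiser density and its transform are [19]
$$\mu(x)=\frac{k\,I_0(k\sqrt{1-x^2})}{2\sinh k}\quad(|x|\le1),\qquad\hat\mu(\xi)=\frac{k}{\sinh k}\cdot\frac{\sinh\sqrt{k^2-\xi^2}}{\sqrt{k^2-\xi^2}}.$$
For $|\xi|\ge k$ the last factor has the form $\sin v/v$. Therefore
$$|\hat\mu(\xi)|\le\eta\min\{1,(\xi^2-k^2)^{-1/2}\},\qquad\eta=\frac k{\sinh k}=O(n^{-3/4}\ell^{-2}). \tag{4}$$
Let $p_N$ be the density of a sum of $N$ independent draws from $\mu$. Put $P=\frac1{2\pi}\int_{-1}^1\hat\mu(\xi)^n\,d\xi$.

**Lemma 2.** *We have $P\ge n^{-1/2}/C$, $\sup p_n\le(1+o(1))P$ and $\sup p_{n-1}\le3P$. For each fixed $y$, $p_n(y/k)/P\to1$.*

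*Proof of Lemma 2.* On $[-1,1]$ we have $\hat\mu(\xi)\ge1-\xi^2/2\ge\frac12$. This gives the bound on $P$.

The function $\ln(\sinh v/v)$ is increasing, with derivative at least $\frac12$ for $v\ge2$. Also $k-\sqrt{k^2-1}\ge1/(2k)$. Hence $0<\hat\mu(\xi)\le e^{-1/(4k)}$ for $1\le|\xi|\le k$. Together with (4), this gives $\int_{|\xi|\ge1}|\hat\mu|^{n-1}=o(P)$.

Fourier inversion now gives, uniformly in $x$ and for $N\in\{n-1,n\}$,
$$p_N(x)=\frac1{2\pi}\int_{-1}^1\hat\mu(\xi)^N\cos(\xi x)\,d\xi+o(P).$$
The remaining claims follow, using $\hat\mu^{n-1}\le2\hat\mu^n$ on $[-1,1]$. ∎

Let $x_1,\dots,x_n$ be independent with density $\mu$, and let $S=\sum_jx_j$. Let $E_j$ denote integration over $x_j$ alone. Fix $\kappa$ and $\psi$ as in Lemma 1, and define
$$Q=\frac{k\,\psi(kS)}{P},\qquad\Psi=\prod_{j=1}^n(I-E_j)\,Q.$$
The $E_j$ are commuting orthogonal projections. Thus $\Psi$ is the residual of $Q$ after the best mean-square sum of baselines is subtracted.

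**Lemma 3.** *For every $j$ and every bounded measurable $g$, $\mathbb E[\Psi g(x_{-j})]=0$. Moreover,*
$$\mathbb E|\Psi|\le1+o(1),\qquad\mathbb E|\Psi S|=o(n),\qquad\big|\mathbb E[\Psi|S|]\big|\ge\frac{\kappa-o(1)}{k}.$$

*Proof of Lemma 3.* The first claim holds because $E_j\Psi=0$.

Put $\psi_k(y)=k\psi(ky)$, so that $E_jQ=(\psi_k*\mu)(S-x_j)/P$. The transform of $\psi_k$ vanishes on $(-k,k)$. Lemma 2, Plancherel's identity and (4) give
$$n\,\mathbb E(E_jQ)^2\le\frac{3n\eta^2k\|\psi\|_2^2}{P}=O(\ell^{-3}). \tag{5}$$
The terms of $Q-\Psi=\sum_jE_j\prod_{l<j}(I-E_l)Q$ are orthogonal. Therefore
$$\mathbb E(Q-\Psi)^2\le\sum_j\mathbb E(E_jQ)^2=O(\ell^{-3}). \tag{6}$$

By Lemma 2 and dominated convergence,
$$\mathbb E|Q|\le1+o(1),\qquad\mathbb E|QS|=O(1/k),\qquad k\,\mathbb E[Q|S|]\to\int|y|\psi(y)\,dy.$$
With (6) and $|S|\le n$, this proves the first two estimates.

For the third, let $J=|S|-\frac1n\sum_j|S-x_j|$, so that $|J|\le1$. The first claim and (6) give
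$$\mathbb E[\Psi|S|]=\mathbb E[\Psi J]=\mathbb E[QJ]+O(\ell^{-3/2}).$$
By Cauchy–Schwarz, (5) and $\mathbb E(S-x_j)^2\le n$,
$$\mathbb E[Q|S-x_j|]=\mathbb E[(E_jQ)|S-x_j|]=O(\ell^{-3/2}).$$
Hence $\mathbb E[\Psi|S|]=\mathbb E[Q|S|]+o(1/k)$. ∎

### A.1 Proof of Theorem 1

We may argue as if the baselines were bounded and measurable. Indeed, rounding each $x_j$ to a finite grid makes them so, and each still omits one coordinate. We then let the mesh tend to zero with $n$ fixed, using the continuity of $F$.

In the public project setting, take $\theta_j=(1+x_j)/n$. Then $F=1+(S+|S|)/(2n)$. By Lemma 3, $\Psi$ is orthogonal to the baselines, to constants and to $S$. So (1) gives
$$|\mathbb E[\Psi R]|=\frac{n-1}{2n}\big|\mathbb E[\Psi|S|]\big|\ge\frac{\kappa-o(1)}{2k}.$$
Suppose that $0\le R\le\varepsilon F$. Then $|R-\varepsilon/2|\le\varepsilon/2+\varepsilon|S|/n$, and Lemma 3 gives $|\mathbb E[\Psi R]|\le(1+o(1))\varepsilon/2$. Thus $\varepsilon\ge(\kappa-o(1))/k$.

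In the general setting, take $\theta_j=(\frac{1+x_j}2,\frac{1-x_j}2,0,\dots,0)$. Then $F=(n+|S|)/2$. If $0\le R\le B$, the same argument gives $B\ge(\kappa-o(1))n/k$.

Finally, $k\sim\frac34\ell$, and $\kappa<\pi/16$ was arbitrary. This gives the constant $\pi/12$. ∎

## B Proofs for the Baseline in the Public Project Setting

**Lemma 4.** *Let $z_1,\dots,z_n$ be unit complex numbers with mean $w$. Let $w_{-j}$ be the mean without $z_j$, and put $u=|w|^2$. For $1/n\le\lambda\le1$,*
$$\Big|1-\frac1n\sum_jz_jG_\lambda(w_{-j})\Big|\le(1-u)\Big(\frac{\lambda}{u+\lambda}+\frac{C_1}{n\lambda}\Big),$$
*where $C_1$ is an absolute constant.*

*Proof of Lemma 4.* Direct calculation gives $1-wG_\lambda(w)=\lambda(1-u)/(u+\lambda)$.

We have $G_\lambda(w)=(1+\lambda)\lambda^{-1/2}g(w/\sqrt\lambda)$, where $g(w)=\overline w/(1+|w|^2)$. As a map of the real plane, $g$ has bounded first and second derivatives. Hence $\|DG_\lambda\|\le C/\lambda$ and $\|D^2G_\lambda\|\le C\lambda^{-3/2}$.

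Put $\delta_j=w_{-j}-w=(w-z_j)/(n-1)$. These numbers sum to zero, so
$$\frac1n\sum_jz_j\,DG_\lambda(w)[\delta_j]=\frac1n\sum_j(z_j-w)\,DG_\lambda(w)[\delta_j].$$
Since $\frac1n\sum_j|z_j-w|^2=1-u$, Taylor's theorem gives
$$\Big|\frac1n\sum_jz_j\big(G_\lambda(w_{-j})-G_\lambda(w)\big)\Big|\le C(1-u)\Big(\frac1{n\lambda}+\frac1{n^2\lambda^{3/2}}\Big).$$
The last term is at most $1/(n\lambda)$, because $n\sqrt\lambda\ge1$. ∎

**Lemma 5.** *For all $\theta\in[0,\infty)^n$,*
$$\int_{\mathbb R}\ln\frac1{|\varphi(\xi)|}\,\frac{d\xi}{\xi^2}\le\frac{\pi s}{n}.$$

*Proof of Lemma 5.* The entire function $\Phi(z)=\frac1n\sum_je^{iz\theta_j}$ has modulus at most one in the upper half-plane. On the real line, $|\Phi|=|\varphi|$. For $y>0$, Jensen's inequality and the Poisson inequality for bounded analytic functions give
$$-\frac{ys}{n}\le\ln\Phi(iy)\le\frac1\pi\int_{\mathbb R}\frac{y\,\ln|\varphi(\xi)|}{\xi^2+y^2}\,d\xi.$$
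Divide by $-y$ and let $y\downarrow0$, using monotone convergence. ∎

### B.1 Proof of Theorem 2

The numerator in (2) is bounded, smooth and even in $\xi$. It vanishes at zero because $G_\lambda(1)=1$. So the integral converges absolutely.

Define
$$M(\xi)=\frac1n\sum_je^{-i\xi\theta_j}G_\lambda(\varphi_{-j}(\xi)).$$
We have $F=\frac12(1+s)+\frac12|s-1|$ and $\sum_js_{-j}=(n-1)s$. Averaging (2) and using (3), we obtain
$$\frac1n\sum_jb(\theta_{-j})-F=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}[e^{i\xi(s-1)}(1-M(\xi))]}{\xi^2}\,d\xi. \tag{7}$$

Apply Lemma 4 with $u=|\varphi(\xi)|^2$ and $\lambda=\ell^2/n$. There are two cases.

- If $u\ge\ell^4/n$, then $\lambda/(u+\lambda)\le\ell^{-2}$.
- If $u<\ell^4/n$, then $(1-u)\lambda/(u+\lambda)\le1\le\ln(1/u)/(\ell-4\ln\ell)$.

Since $1-u\le\ln(1/u)$, both cases give
$$|1-M(\xi)|\le\varepsilon_n\ln\frac1{|\varphi(\xi)|^2},\qquad\varepsilon_n=\frac1{\ell-4\ln\ell}+\frac{C_1+1}{\ell^2}.$$
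By Lemma 5, the quantity in (7) has absolute value at most $\varepsilon_ns/n$. For the stated baselines,
$$R=(n-1)\Big(\frac1n\sum_jb(\theta_{-j})-F+\frac{\varepsilon_ns}{n}\Big).$$
Hence $0\le R\le2\varepsilon_ns\le2\varepsilon_nF$. ∎

## C Proofs for the Baseline in the General Setting

In this section, $C$ and the implied constants may depend on $m$. We regard $F(s)=\max_as_a$ as a function on $\mathbb R^m$, and put $\varphi(\xi)=\frac1n\sum_je^{-i\xi\cdot\theta_j}$.

We use the minimum modulus theorem [20, Lecture 11] in the following form. Let $g$ be analytic on $|z|\le2er$ with $g(0)=1$, and let $0<\delta\le\frac14$. Then, for an absolute constant $C_2$,
$$\ln|g(z)|\ge-C_2\ln(1/\delta)\,\ln\max_{|\zeta|\le2er}|g(\zeta)|$$
for all $|z|\le r$ outside a union of discs whose radii sum to at most $\delta r$.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\rho\le\Omega\le T$, and let $f$ be entire with $|f(z)|\le e^{|z|}$ and $|f(0)|\ge e^{-T}$. Then the set $\{t\in[-\rho,\rho]:|f(t)|<e^{-C_0T}\}$ has length at most $\rho^3/\Omega^2$.*

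*Proof of Lemma 6.* Let $U(r)=\ln\max_{|z|\le r}|f(z)|$, so that $-T\le U(r)\le r$. By Hadamard's three circles theorem, $U$ is convex in $\ln r$. With $\Lambda=\ln(12\Omega/\rho)$, this gives
$$U(12\rho)-U(\rho)\le\frac{\ln12}{\Lambda}\big(U(12\Omega)-U(\rho)\big)\le\frac{13\,T\ln12}{\Lambda}.$$

Choose $|z_0|\le\rho$ with $\ln|f(z_0)|=U(\rho)$. Apply the minimum modulus theorem to $g(z)=f(z_0+z)/f(z_0)$, with $r=2\rho$ and $\delta=\rho^2/(4\Omega^2)$. Here $\rho+2er\le12\rho$ and $\ln(1/\delta)\le2\Lambda$.

It follows that $\ln|f|\ge-T-26C_2T\ln12$ on $[-\rho,\rho]$, except on a set of length at most $2\delta r=\rho^3/\Omega^2$. ∎

From now on, set
$$\Omega=\frac{\ell}{4(C_0+1)^{m-1}},\qquad T_p=(C_0+1)^p\,\Omega\quad(0\le p\le m-1).$$
Thus $\Omega\ge1$ for large $n$, and $T_{m-1}=\ell/4$. For $\omega\in[1/\Omega,\Omega]$, define the complex measure
$$\nu_\omega(dt)=\tfrac12\delta_0(dt)+\mathbf 1\{n^{-2}\le|t|\le\omega\}\frac{dt}{2\pi it}.$$
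Its total variation is $O(\ell)$. Because the sine integral is bounded,
$$\Big|\int_{|t|<r}e^{ity}\,\nu_\omega(dt)\Big|\le C\quad\text{for all }r>0\text{ and }y\in\mathbb R. \tag{8}$$
Let $\boldsymbol\nu_\omega$ be the product of $m-1$ copies of $\nu_\omega$. For an alternative $a$ and $t=(t_c)_{c\ne a}$, put $\xi_a(t)=\sum_{c\ne a}t_c(e_a-e_c)$, where the $e_c$ are the coordinate vectors.

**Lemma 7.** *There are Schwartz functions $K_1,\dots,K_m$ independent of $n$, and a smooth real function $F_0$ with Hessian $O(1/\Omega)$ everywhere, such that uniformly for $s\in[0,n]^m$,*
$$F(s)=F_0(s)+\sum_a\int_{1/\Omega}^{\Omega}\!\int\hat K_a\big(\xi_a(t)/\omega\big)\,e^{i\xi_a(t)\cdot s}\,\boldsymbol\nu_\omega(dt)\,\frac{d\omega}{\omega^2}+O(1/\Omega). \tag{9}$$

*Proof of Lemma 7.* Fix a real Schwartz function $\chi$ of integral one whose transform is supported in $|\xi|\le\frac12$. Put
$$\chi_\omega(x)=\omega^m\chi(\omega x),\qquad K_a(x)=x_a\chi(x),\qquad K_{a,\omega}(x)=\omega^mK_a(\omega x).$$
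Since $F$ is Lipschitz, $F*\chi_\Omega=F+O(1/\Omega)$. For the same reason, $F_0=F*\chi_{1/\Omega}$ has Hessian $O(1/\Omega)$.

Differentiation gives $\partial_\omega\chi_\omega=\omega^{-2}\sum_a\partial_aK_{a,\omega}$. Hence
$$F*\chi_\Omega-F_0=\sum_a\int_{1/\Omega}^\Omega(\partial_aF)*K_{a,\omega}\,\frac{d\omega}{\omega^2}.$$

Almost everywhere, $\partial_aF(s)=\prod_{c\ne a}\mathbf 1\{s_a-s_c>0\}$. Replace each step function $\mathbf 1\{y>0\}$, one at a time, by
$$\frac12+\frac1\pi\int_0^\omega\frac{\sin ty}{t}\,dt.$$
As a function of $s_c$, the difference is bounded and has spectrum outside $(-\omega,\omega)$, and the other factors do not depend on $s_c$. So the convolution with $K_{a,\omega}$ is unchanged.

Removing the range $t<n^{-2}$ changes each factor by at most $|y|/n^2$. For $s\in[0,n]^m$, this changes the convolution by $O(1/n)$, and its integral over $\omega$ by $O(\Omega/n)$. What remains is (9). ∎

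We next choose the frequencies to keep. For $1\le p\le m-1$, let $\gamma_p$ equal zero on $[0,e^{-T_p}]$, equal one on $[2e^{-T_p},1]$, and be linear in between.

Order the nonzero coordinates of $t$ by decreasing absolute value. Ties have $|\boldsymbol\nu_\omega|$-measure zero. Let $t^{(p)}$ keep the first $p$ of them and set the rest to zero. If $t$ has $q$ nonzero coordinates, define
$$w_a(t)=\prod_{p=1}^{q}\gamma_p\big(|\varphi(\xi_a(t^{(p)}))|\big).$$

**Lemma 8.** *For every profile, every $a$, every $\omega\in[1/\Omega,\Omega]$ and every $y\in\mathbb R^m$,*
$$\Big|\int(1-w_a(t))\,e^{i\xi_a(t)\cdot y}\,\boldsymbol\nu_\omega(dt)\Big|\le C\,\frac{\omega^2}{\Omega^2}.$$

*Proof of Lemma 8.* Suppressing arguments, we have $1-w_a=\sum_{p\le q}\gamma_1\cdots\gamma_{p-1}(1-\gamma_p)$. Fix $p$ and the ordered list of the $p$ largest coordinates. The number of choices depends only on $m$. Call these coordinates $t_1,\dots,t_p$.

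The $p$-th term depends only on $t_1,\dots,t_p$. Each other coordinate ranges over $(-|t_p|,|t_p|)$ and contributes a bounded factor by (8). After integrating those coordinates, we take absolute values.

Consider the part where $\rho/2<|t_p|\le\rho$, with $\rho=2^{-r}\omega$ and $r\in\{0,1,\dots\}$. The coordinates $t_1,\dots,t_{p-1}$ then range over a set of total variation $O((1+r)^{p-1})$.

Fix these coordinates, and let $c$ be the alternative belonging to $t_p$. Put
$$f(z)=\varphi\big(\xi_a(t^{(p-1)})+z(e_a-e_c)\big),$$
so that $|f(z)|\le e^{|z|}$. If the term is nonzero, then $|f(0)|\ge e^{-T_{p-1}}$. For $p=1$ this holds because $f(0)=1$, and for $p>1$ because $\gamma_{p-1}>0$. Also $\gamma_p<1$, so
$$|f(t_p)|<2e^{-T_p}\le e^{-C_0T_{p-1}}.$$
By Lemma 6, these $t_p$ form a set of length at most $\rho^3/\Omega^2$. Its $|\nu_\omega|$-measure is $O(\rho^2/\Omega^2)$.

The total is at most $C\sum_{r\ge0}(1+r)^{p-1}4^{-r}\omega^2/\Omega^2$, which proves the claim. ∎

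### C.1 Proof of Theorem 3

The lower bound is in Theorem 1. For the upper bound, insert the factor $w_a(t)$ into the integrand of (9). For each $\omega$, the change is the convolution of $K_{a,\omega}$ with the function bounded in Lemma 8. Since $\|K_{a,\omega}\|_1=\|K_a\|_1$, the total change is at most
$$C\int_0^\Omega\frac{\omega^2}{\Omega^2}\,\frac{d\omega}{\omega^2}=\frac C\Omega.$$

If $w_a(t)\ne0$, then $|\varphi(\xi_a(t))|\ge n^{-1/4}$. Define the gain $W_a(t)=w_a(t)/\varphi(\xi_a(t))$, with value zero where $w_a(t)=0$. It is an $O(\sqrt n)$-Lipschitz function of at most $m-1$ values of $\varphi$.

Let $W_{a,-j}$ be the same gain computed from $\varphi_{-j}$. Since $\|\varphi_{-j}-\varphi\|_\infty\le2/(n-1)$,
$$\frac1n\sum_je^{i\xi_a(t)\cdot s_{-j}}\,W_{a,-j}(t)=e^{i\xi_a(t)\cdot s}\,w_a(t)+O(n^{-1/2}). \tag{10}$$

Now define
$$b(\theta_{-j})=F_0\Big(\frac{n\,s_{-j}}{n-1}\Big)+\operatorname{Re}\sum_a\int_{1/\Omega}^{\Omega}\!\int\hat K_a\big(\xi_a(t)/\omega\big)\,e^{i\xi_a(t)\cdot s_{-j}}\,W_{a,-j}(t)\,\boldsymbol\nu_\omega(dt)\,\frac{d\omega}{\omega^2}.$$

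The points $ns_{-j}/(n-1)$ have mean $s$ and lie within distance $2\sqrt m$ of it. By Taylor's theorem, the first term therefore averages to $F_0(s)+O(1/\Omega)$.

The measure in the second term has total variation $O(\Omega\ell^{m-1})$. So the error in (10) contributes $O(\ell^mn^{-1/2})$.

Combining these estimates with (9), we find a constant $C_m$ such that, on every profile,
$$\Big|\frac1n\sum_jb(\theta_{-j})-F\Big|\le\frac{C_m}{\ell}.$$
The baselines $h_j=\frac{n-1}{n}\big(b(\theta_{-j})+C_m/\ell\big)$ then give $0\le R\le2C_mn/\ell$. ∎

## D Proof of Proposition 1

Let $\sigma(\theta)=(-1)^{\#\{j:\theta_j=v\}}$ on $\{0,v\}^n$. By the Walsh expansion, a function on this cube is a sum of baselines exactly when it is orthogonal to $\sigma$.

Put $c=2^{-n}\sum_\theta\sigma(\theta)F(\theta)$. We can then choose baselines whose sum is $(n-1)(F-c\sigma+|c|)$. Since $F\ge1$, they give $0\le R\le2n|c|F$. It remains to show that $|c|=O(n^{-3/2})$.

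Write $f_d=\max\{dv,1\}$ and $D_d=f_d-2f_{d+1}+f_{d+2}$. Then
$$2^nc=\sum_{d=0}^n(-1)^d\binom ndf_d=\sum_{d=0}^{n-2}(-1)^d\binom{n-2}{d}D_d.$$
The $D_d$ are nonnegative, sum to at most $v$, and vanish unless $d<1/v$. Hence
$$|c|\le v\,2^{-n}\max_{d<1/v}\binom{n-2}{d}.$$
If $v\le4/n$, this is $O(n^{-3/2})$. If $v>4/n$, the maximum is over $d<n/4$, and the bound is exponentially small in $n$. ∎
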